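# The Hardness of Finding Near-Optimal Online Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

For a device with one active state and many sleep states, Augustine, Irani and Swamy showed how to compute a power-down strategy whose competitive ratio is nearly the best possible for that device. We show that, for deterministic strategies, nothing comparable can be done for richer systems. If a device has $a$ active states, its optimal ratio is NP-hard to approximate within $a^{1-\epsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time online algorithm for $n$-state metrical task systems can be made to pay $\Omega(n^{1-\epsilon})$ times the offline cost on a system that has an $n^{\epsilon}$-competitive strategy. The exponent is optimal, although this bound does not allow large additive constants. Finally, unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, there are task systems on which strategies computed by polynomial-size circuits miss the optimal ratio by a factor $n^{\Omega(1)}$, even with unlimited design time and arbitrary additive constants.

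## 1 Introduction

Imagine that you are handed the data sheet of a new device. It lists the states of the device, the cost of each kind of request in each state, and the cost of changing state. Your job is to write the controller. You cannot know the future workload, so you will settle for a controller whose cost is always within a small factor of the best cost in hindsight. The data sheet determines how small that factor can be. Could a program read the sheet and write the controller for you?

For an important class of devices the answer is yes. Augustine, Irani and Swamy [2] consider a device that must be in its active state when a job arrives and may use any of several sleep states in between. Their algorithm reads the power rates and transition costs and returns a strategy that is essentially optimal *for that device*, together with its competitive ratio. This is much more useful to a designer than a bound that is tight only for the worst device.

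Many devices do not fit this model. They can work in several modes, and they receive several kinds of requests. The general model for such devices is the *metrical task system* [6]. Here tailoring matters much more: the generic competitive ratio is $2n-1$ for $n$ states, while a particular system may admit a far smaller one. There is also reason for optimism. The system is given explicitly, its offline problem is a shortest-path computation, and efficient tailoring is possible when all transitions cost the same [8].

We show that efficient tailoring fails as soon as there are two different transition costs. There are systems with very good strategies on which an efficient algorithm does hardly better than the generic bound. There are also systems whose good strategies cannot be executed efficiently, however long one spends designing them. Both statements concern deterministic strategies and rest on standard worst-case assumptions about circuits.

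## 2 Previous work and new results

Let $\rho^*$ denote the best deterministic competitive ratio of a given system. For a device with one active state and $k$ sleep states, the algorithm of [2] finds a $(\rho^*+\epsilon)$-competitive strategy in time $O(k^2\log k\log(1/\epsilon))$. Lotker, Patt-Shamir and Rawitz [16] obtain a randomized counterpart for additive transition costs. Meng [17] recently showed that the supremum of $\rho^*$ over these devices is 4. For task systems with i.i.d. or Markov requests, nearly optimal policies can be learned efficiently [9].

The closest earlier work is by Burley and Irani [8], who introduced the design problem for a metric space together with a set of allowed requests. They prove that determining the behavior of an *exactly* optimal strategy is PSPACE-hard. For the uniform metric they give a polynomial-time algorithm with ratio $O(\rho^*\log n)$. This leaves open whether every task system admits an efficient approximation of this kind. Later work bounds $\rho^*$ in terms of the number of allowed requests [7, 12], but to our knowledge it does not settle this question. Gaps between efficient and unrestricted algorithms are known in the different setting of mistake-bound learning; see [4].

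Our results are as follows. Throughout, $\epsilon>0$ is an arbitrary constant and all strategies are deterministic.

- **The optimal ratio cannot be estimated (Theorem 6).** For power-down systems with $a$ active states and $O(a^2)$ states in all, it is NP-hard to distinguish $\rho^*\le a^\epsilon$ from $\rho^*\ge a^{1-\epsilon}$.

- **Good strategies cannot be found (Theorem 11).** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every polynomial-time online algorithm there are arbitrarily large task systems of diameter 1 that have an $n^\epsilon$-competitive strategy, but on which the algorithm pays at least $n^{1-\epsilon}$ for a sequence of offline cost at most 2. Only two nonzero distances occur. The exponent is optimal, because the work function algorithm runs in polynomial time and pays at most $(2n-1)OPT+O(n)$ on such systems [5, Chapter 9].

- **Good strategies cannot always be executed (Theorem 16).** The preceding loss could be hidden in a large additive constant. Assume now that $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, as is the case if factoring has no polynomial-size circuits. There are task systems of size $K^{O(1)}$ with $\rho^*=O(K)$ on which no family of polynomial-size controllers is $K^2/3$-competitive for all large $K$, whatever the additive constants. The same holds for polynomial-time online algorithms with polynomially bounded additive constants.

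The first result concerns power-down systems themselves. The other two use more kinds of requests than "idle" and "job". In the third, the gap is $n^\delta$ for a small constant $\delta>0$, which we do not claim is optimal.

The main obstacle in the last two results is that every state offered to the online strategy is also offered to the offline optimum. If we hide one good state among many decoys, an adversary can play the decoys against each other, and then no strategy is good. We overcome this by arranging the states in levels with geometrically decreasing power rates. Each level contains a hidden cluster of states from which one can compete with the next level.

Several ingredients come from elsewhere. Clustered metrics, marking within a cluster, and the use of widely separated scales to single out states with only two requests appear in Bubeck and Rabani [7]. Our encoding of graph coloring by tuples resembles the reductions for proper learning in [1]. The search game with counterexamples is in the spirit of Krajíček, Pudlák and Takeuti [14], and Section 6 uses Tseitin's parity principle [18].

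## 3 Preliminaries

A *task system* consists of $n$ states, a metric $d$ on them, a start state, and a finite set of *requests*. A request is a nonnegative cost vector $r$ on the states. On seeing $r$ in state $s$, a strategy chooses a state $s'$ and pays $d(s,s')+r(s')$. A strategy $\mathcal A$ is *$\rho$-competitive with additive constant $\beta$* if $\mathcal A(\sigma)\le\rho\,OPT(\sigma)+\beta$ for every request sequence $\sigma$. It is *strictly* $\rho$-competitive if $\beta=0$. We let $\rho^*$ be the infimum of the ratios achievable with some $\beta$.

A *polynomial-time online algorithm* receives the description of a system and the requests so far, and returns the next state in time polynomial in their total length. This includes any polynomial-time design procedure whose output strategies run in polynomial time. A *controller* for a fixed system consists of an initial memory string and a Boolean circuit that maps the memory and a request to a new memory and a state. A controller may depend on its system in an arbitrary way.

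We use two known theorems. Write $\alpha(G)$ and $\chi(G)$ for the independence and chromatic numbers of $G$.

**Theorem 1 ([11, 13], derandomized in [19])** *For every $\eta>0$, the following are NP-hard for $m$-vertex graphs: (a) distinguishing $\alpha(G)\ge m^{1-\eta}$ from $\alpha(G)\le m^\eta$; (b) distinguishing $\chi(G)\le m^\eta$ from $\alpha(G)\le m^\eta$.*

**Theorem 2 (PCPs of proximity [3, 10])** *There is a constant $\gamma_0>0$ such that every circuit $C(U,y)$ can be converted in polynomial time into a 3-CNF formula $\psi(U,W)$ with the following properties.*

*(a) From $(U,y)$ accepted by $C$, one can compute in polynomial time a $W$ such that $\psi(U,W)$ holds.*

*(b) If $(U,W)$ falsifies less than a $\gamma_0$ fraction of the clauses, then $U$ is within relative Hamming distance $1/100$ of a string $U'$ such that $C$ accepts $(U',y)$ for some $y$.*

The version with a witness $y$ follows from the usual one: apply it to a circuit that reads $y$ and many copies of $U$ and also checks that the copies are equal, and then identify the copies.

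The next lemma is a standard use of the minimax theorem; see [15].

**Lemma 3** *Let $Y$ and $Z$ be disjoint nonempty sets of $\lambda$-bit strings. Suppose that for every pair of distributions on $Y$ and $Z$, some circuit $C$ of size at most $s$ has $\Pr_Y[C=1]-\Pr_Z[C=1]\ge\gamma$. Then a circuit of size polynomial in $s,\lambda,1/\gamma$ accepts all of $Y$ and rejects all of $Z$.*

Proof : Consider the game in which one player picks $C$, the other picks $(y,z)\in Y\times Z$, and the payoff is $C(y)-C(z)$. By the minimax theorem, some distribution on circuits has $\mathbb E\,C(y)-\mathbb E\,C(z)\ge\gamma$ for every pair $(y,z)$. By Hoeffding's inequality, some sample of $O(\lambda/\gamma^2)$ circuits estimates all $2^\lambda$ expectations within $\gamma/3$. Compare the average output of the sample with a suitable threshold. ■

Sections 5 and 6 use *clustered systems*. Their states are partitioned into clusters. States in different clusters are at distance 1. Distinct states of a cluster $g$ are at distance $\delta_g$, where $1/\delta_g$ is a positive integer. Each cluster has a *level*. The start state $z$ forms a cluster by itself and is alone on level 0. For an integer $K\ge2$, a set $V$ of $m$ variables and a set of $q$ values, the requests include the following.

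- The *tick*, which one may view as a unit of idle time. It costs $K^{-j}$ in every state of level $j$.
- A *literal* $(v,c)$ for each variable $v$ and value $c$. It costs $\delta_g$ in the states of $g$ that it *hits*, and 0 in the others. No literal hits $z$.

Most states will be partial assignments $p$ of values to variables. Such a state is hit by $(v,c)$ exactly when $p(v)$ is defined and differs from $c$. A set $F$ of literals *covers* a cluster if every state of the cluster is hit by a member of $F$. A variable is *conflicted* in $F$ if it occurs in $F$ with two different values. Note that $F$ hits every partial assignment defined on a conflicted variable.

Our strategies work in phases. A cluster is *exhausted* if serving the requests of the current phase entirely within that cluster must cost at least 1.

**Lemma 4** *Let $g$ be a cluster on level $j$.*

*(a) The cluster $g$ is exhausted if the phase contains $K^j$ ticks, or $1/\delta_g$ disjoint intervals in each of which the literals cover $g$.*

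*(b) A strategy can stay in $g$ and divide its stay into epochs, so that the literals of each completed epoch cover $g$, and the literals of any epoch cost it at most $mq\delta_g$.*

*(c) A strategy that pays at most $C$ per phase, and ends a phase only when all clusters are exhausted, pays at most $C(OPT+1)$.*

*(d) If $F$ covers $g$ and the list $F$ is requested $1/\delta_g$ times, any strategy that starts in $g$ pays at least 1.*

Proof : The claim about ticks is immediate. In an interval that covers $g$, a schedule confined to $g$ either moves between two requests or is hit. It pays at least $\delta_g$ in both cases. This proves (a). It also proves (d), since leaving $g$ costs 1.

For (b), whenever a literal hits the current state, move to a state of $g$ that has not been hit in this epoch. If there is none, pay for the hit and end the epoch. Each payment is $\delta_g$ and is caused by a literal that is new in the epoch.

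For (c), during a completed phase every schedule either changes cluster or stays in an exhausted one. So there are at most $OPT$ completed phases. ■

## 4 A simple reduction for devices with several active states

We change the model of [2] in one respect: several states may be active. Each state has a power rate, and the transition costs form a metric. The input is a sequence of idle periods. The device starts in an active state and must be in some active state at the end of each period. It learns the length of a period only when the period ends. All numbers are written in binary.

Let $G$ be a graph with $m\ge2$ vertices and independence number $\alpha$, and let $D\ge2$ be a constant integer. The active states are the vertices and the $D$-tuples of vertices, so there are $a=m+m^D$ of them. They are at distance 1 from one another. Let $A_1,\dots,A_J$ list the following $J\le2a$ sets:

- for each vertex $v$, the set $\mathrm{Out}_v$ consisting of $v$ and all tuples containing $v$;
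- for each vertex $v$, the set $\mathrm{In}_v$ consisting of $v$ and all tuples containing a neighbor of $v$;
- for each tuple, the set consisting of that tuple alone.

We choose the sleep states so that the length of an idle period selects one of these sets. For $0\le j\le J$ put
$$w_j=a^{j-J-1},\qquad \kappa_j=a^{-j},\qquad u_j=w_j/\kappa_j .$$
Active states have rate $\kappa_0$. Each active state $p$ has its own sleep states $(p,1),\dots,(p,J)$. State $(p,j)$ has rate $\kappa_j$ and is attached to $p$ as a leaf by an edge of length $e_{p,j}/2$. Here $e_{p,j}=w_j$ if $p\in A_j$, and $e_{p,j}=w_{j-1}$ otherwise. Put $e_{p,0}=0$, and call $p$ together with its sleep states the *group* of $p$.

The least cost of a period of length $t$ within the group of $p$ is
$$f_p(t)=\min_{0\le i\le J}(e_{p,i}+\kappa_it).\tag{1}$$
Every schedule pays at least $\min_pf_p(t)$ for this period, since it must enter and leave the lowest-rate sleep state that it uses, if any.

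A period of length $t\in[u_{j-1},u_j)$ has *type* $j$ and *weight* $\min(w_j,\kappa_{j-1}t)\le1$. Other periods have no type. A period is *critical* for $p$ if it has a type $j$ with $p\in A_j$.

**Lemma 5** *If a period of length $t$ and weight $\omega$ is critical for $p$, then $\omega\le f_p(t)\le2\omega$. If a period of length $t$ is not critical for $p$, then $f_p(t)\le2\min_{p'}f_{p'}(t)$.*

Proof : If $t<u_0$, then $f_p(t)=t$ for all $p$. If $t\ge u_J$, then $\kappa_Jt\le f_p(t)\le2\kappa_Jt$ for all $p$. So suppose the period has type $j$, which gives $\kappa_{j-1}t\ge w_{j-1}$ and $\kappa_jt\le w_j$.

Let $p\in A_j$. The terms of (1) with $i<j$ are at least $\kappa_{j-1}t$, and the others are at least $w_j$. Term $j-1$ is at most $2\kappa_{j-1}t$, and term $j$ is at most $2w_j$. This proves the first claim.

For any active state, every term of (1) is at least $\max(w_{j-1},\kappa_jt)$, as one checks separately for $i<j$, $i=j$ and $i>j$. If $p\notin A_j$, term $j$ is at most twice this quantity. ■

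We first bound $\rho^*$ from above. Our strategy keeps a *home* $p$. In each period it runs the $(3+2\sqrt2)$-competitive strategy of [2, Theorem 1] on the group of $p$, and so pays at most $6f_p(t)$. By Lemma 5, the periods that are not critical for the current home cost at most $12\,OPT$ altogether. A critical period costs at most 12 times its weight.

The homes are chosen in phases. Call $A_j$ *spent* once the periods of type $j$ in the phase have total weight at least 1. First, make each vertex $v$ the home in turn, until $\mathrm{In}_v$ or $\mathrm{Out}_v$ is spent. Now let $I'$ be the set of vertices $v$ such that $\mathrm{Out}_v$ is unspent and $\mathrm{In}_u$ is unspent for every neighbor $u$ of $v$. Since $\mathrm{In}_v$ is spent for each $v\in I'$, the set $I'$ is independent. Every tuple with an entry outside $I'$ lies in a spent set. Make each of the at most $\alpha^D$ tuples over $I'$ the home in turn, until the periods critical for it have total weight at least 1. This ends the phase.

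Each home costs 1 to reach and sees critical periods of total weight at most 3. In a completed phase, every active state has critical periods of total weight at least 1. Hence every schedule pays at least 1 in the phase, whether or not it changes group. It follows that
$$\rho^*\le12+37(m+\alpha^D).\tag{2}$$

For a lower bound, fix a maximum independent set $I$. The adversary works in rounds. If the online strategy begins a round at a tuple $p$, take $A_j=\{p\}$. If it begins at a vertex $v$, take $A_j=\mathrm{In}_v$ when $v\in I$, and $A_j=\mathrm{Out}_v$ otherwise. Present $1/w_j$ periods of length $w_j/\kappa_{j-1}$. Each has type $j$ and weight $w_j$, so the strategy pays at least 1 in the round.

An offline schedule confined to the group of $p'$ pays at most 2 in this round if $p'\in A_j$. Otherwise it pays at most $2w_{j-1}/w_j=2/a$. The set $A_j$ contains at most one tuple of $I^D$. Averaging over $p'\in I^D$ shows that $OPT\le1+4r/\alpha^D$ after $r$ rounds. Hence
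$$\rho^*\ge\alpha^D/4.\tag{3}$$
Taking $D>2/\epsilon$ and combining (2) and (3) with Theorem 1(a) for $\eta=\epsilon/2$ gives the following.

**Theorem 6** *For every $0<\epsilon<1/2$, it is NP-hard to distinguish $\rho^*\le a^\epsilon$ from $\rho^*\ge a^{1-\epsilon}$ for power-down systems with $a$ active states and $O(a^2)$ states in all.*

## 5 A tight lower bound for finding strategies

Theorem 6 leaves open the possibility of an algorithm that performs nearly optimally without knowing its own ratio. In this section we rule this out for general task systems. We attach a graph to each cluster. An adversary who knows a coloring of the graph can make that cluster expensive. If the graph is far from colorable, the cluster can be made expensive only by doing the same to almost all of the next level. A good strategy uses the clusters of the second kind, and an efficient algorithm cannot locate them.

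### 5.1 The systems and a good strategy

Fix an integer $h\ge2$, and put $D_j=(h+3)^j$ and $\eta=1/(D_h+2)$. For large $m$ let
$$V=\{1,\dots,m\},\qquad q=\lfloor m^\eta\rfloor,\qquad K=m,\qquad N=m^h.$$
Call a graph on $V$ *colorable* if it has an edge and $\chi\le q$. Call it *dense* if $\alpha\le q$. No graph is both, since $q^2<m$.

Each of the levels $1,\dots,h$ has $N$ clusters, all with $\delta_g=1/N$. A cluster on level $j$ has a list of $m^3$ *probes*, which are subsets of $V$ of size at most $D_j$. Say that $H\subseteq V$ is *$j$-large* if $(|H|/m)^{D_j}\ge1/m$. Such a set has at least $m^{4/5}>q^2$ elements.

**Lemma 7** *For large $m$ the probes can be chosen so that (a) every $j$-large set contains a probe of every cluster on level $j$, and (b) for $1\le j<h$, a set that is not $j$-large contains probes of fewer than $m$ clusters on level $j+1$.*

Proof : Form each probe on level $j$ from $D_j$ independent uniform samples of $V$. Property (a) fails with probability at most $hN2^m(1-1/m)^{m^3}=o(1)$.

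If $H$ is not $j$-large, it contains a given probe on level $j+1$ with probability less than $m^{-(h+3)}$. So it contains some probe of a given cluster with probability less than $1/N$. This happens for $m$ or more clusters with probability at most $\binom NmN^{-m}\le1/m!$. Thus (b) fails with probability at most $h2^m/m!=o(1)$. ■

Fix such probes. A system is specified by giving each cluster $g\ne\{z\}$ a colorable or dense graph $G_g$. The states of $g$ are the partial assignments
$$p:P\cup\{u,v\}\to\{1,\dots,q\}\quad\text{with }p(u)=p(v),$$
where $P$ is a probe of $g$ and $uv$ is an edge of $G_g$. The requests are the tick and the literals. We list states and requests in a canonical order, so that the description depends only on the graphs. A cluster has at most $m^3\cdot m^2\cdot q^{D_h+2}\le m^6$ states, and therefore
$$m^h\le n\le1+hm^{h+6}.\tag{4}$$

If $\pi$ is a proper $q$-coloring of $G_g$, the $m$ literals $(v,\pi(v))$ cover $g$, because every state of $g$ disagrees with $\pi$ at an end of its edge. A cluster with a dense graph behaves differently. We call such a cluster a *guard*.

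**Lemma 8** *Let $g$ be a guard on level $j$, and let $F$ cover $g$. Then the set $H$ of variables not conflicted in $F$ is not $j$-large. If $j<h$, then fewer than $m$ clusters on level $j+1$ are not covered by $F$.*

Proof : Choose $\pi:H\to\{1,\dots,q\}$ that agrees with all literals of $F$ on $H$. Suppose $H$ is $j$-large. Then $H$ contains a probe $P$ of $g$. Since $|H|>q^2$, some color class of $\pi$ has more than $q$ vertices, and so it contains an edge $uv$ of $G_g$. The restriction of $\pi$ to $P\cup\{u,v\}$ is a state of $g$ that $F$ does not hit. This is a contradiction.

A cluster not covered by $F$ must have a probe contained in $H$. So the second claim follows from Lemma 7(b). ■

**Lemma 9** *If each of the levels $1,\dots,h$ contains a guard, the system has a strictly $(10hm^3+1)$-competitive strategy.*

Proof : A phase has one stage for each $j=1,\dots,h-1$, and stage $j$ exhausts level $j+1$. In this stage, go to a guard on level $j$ and run $2N$ epochs there, as in Lemma 4(b). By Lemma 8, each epoch leaves fewer than $m$ clusters of level $j+1$ uncovered. So all but at most $2m$ of these clusters are covered in at least $N$ epochs, and are exhausted. Visit each remaining one and run $N$ epochs in it. If the stage ever accumulates $K^{j+1}$ ticks, end it at once, since all of level $j+1$ is then exhausted.

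Whether or not it is completed, a stage costs at most $2m+1$ for changes of cluster, $(2N+2mN)mq/N\le4m^3$ for literals, and $K^{j+1}K^{-j}=m$ for ticks. The sum is at most $5m^3$.

After these stages, wait at $z$ for $K$ ticks. This exhausts levels 0 and 1, costs at most $m+1$, and ends the phase. A phase thus costs at most $C=5hm^3$.

To remove the additive constant, stay at $z$ until the first tick has been served, and only then begin the first phase. Before that tick the strategy pays nothing. Afterwards $OPT\ge1$, and by Lemma 4(c) the cost is at most $1+C(OPT+1)\le(2C+1)OPT$. ■

### 5.2 The guards cannot be located

Fix a proper $q$-coloring of every colorable graph, and let $T=\lfloor N/(2h)\rfloor$. Suppose that one cluster on each of the levels $1,\dots,h$ is *marked*, and that the unmarked clusters on these levels have colorable graphs. The *attack* on an online algorithm has up to $T$ rounds. Each round depends on where the algorithm is when the round begins.

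- At $z$: request one tick.
- In an unmarked cluster $g\neq\{z\}$: request the list of literals of the coloring of $G_g$, $N$ times.
- In a marked cluster: the attack *halts*.

**Lemma 10** *If the marked clusters are guards and the attack completes $T$ rounds without halting, then the algorithm pays at least $T$, and $OPT\le2$.*

Proof : A tick costs an algorithm at $z$ at least 1, whether or not it moves. The other rounds cost it at least 1 by Lemma 4(d).

The offline schedule moves to the guard on level $h$ and stays in that cluster. A tick costs it $K^{-h}=1/N$. A coloring has no conflicted variables, so by Lemma 8 it leaves some state of the guard unhit. Moving to that state costs at most $1/N$. Hence $OPT\le1+T/N\le2$. ■

**Theorem 11** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $0<\epsilon<1$, and let $\mathcal A$ be a deterministic polynomial-time online algorithm. For infinitely many $n$ there are an $n$-state task system, with diameter 1 and only two nonzero distances, and a request sequence $\sigma$, such that the system has a strictly $n^\epsilon$-competitive strategy, $OPT(\sigma)\le2$, and $\mathcal A(\sigma)\ge n^{1-\epsilon}$.*

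Proof : Take $h>6/\epsilon$. By (4), for large $m$ we have $10hm^3+1\le n^\epsilon$ and $T\ge n^{1-\epsilon}$. Suppose the conclusion fails. By Lemmas 9 and 10, for all large $m$ the attack on $\mathcal A$ halts whenever the marked clusters are guards. We use this to separate dense graphs from colorable ones.

Take any distribution on dense graphs and any distribution on colorable graphs. Given a graph $G$, perform the following test. Mark a uniformly random cluster on each level, and choose $i\in\{1,\dots,h\}$ uniformly. Give $G$ to the marked cluster on level $i$. Give independent dense samples to the other marked clusters, and independent colorable samples to the unmarked clusters. Run the attack, and accept if it halts on level $i$.

If $G$ is drawn from the dense distribution, then the system and its marks are independent of $i$. The attack halts on exactly one level, so the test accepts with probability $1/h$.

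Suppose instead that $G$ is drawn from the colorable distribution. Condition on $i$, and consider a modified attack that ignores the mark on level $i$ and uses the coloring of $G$ there. All graphs on level $i$ are now independent and identically distributed. So the modified attack is independent of the position of that mark. Its rounds begin in at most $T$ clusters, and it agrees with the real attack until a round begins at that mark. Hence the test accepts with probability at most $T/N\le1/(2h)$.

The test therefore has advantage at least $1/(2h)$. Fix its random choices so as to preserve this advantage. Hard-wire these choices, the probes, and the colorings of the unmarked graphs. The real attack never needs a coloring of $G$, and it makes at most $TNm$ requests. So we obtain a circuit whose size is polynomial in $m$, with a bound that does not depend on the two distributions. By Lemma 3, polynomial-size circuits separate dense graphs from colorable ones. Edgeless graphs are easy to recognize, so Theorem 1(b) gives $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ■

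## 6 A lower bound for executing strategies

In the systems of Section 5, anyone who is told where the guards are can play well forever. We now build a fixed system in which the adversary can keep posing new search problems. Each problem has a solution, so an unrestricted strategy does well. The proximity test of Theorem 2 makes it expensive for the adversary to change the problem while it is being solved.

### 6.1 The systems and a good strategy

Fix a language $L\in\mathrm{NP}\cap\mathrm{coNP}$. For every string, fix one witness of its membership or non-membership. Let $K\ge2$, $T=K^2$ and $B=4T+1$. An *instance* $x$ assigns a $K$-bit string $x_e$ to each edge $e$ of the complete graph on $\{1,\dots,B\}$. A vertex is *odd* in $x$ if an odd number of its edges carry strings of $L$, and *even* otherwise. The number of odd vertices is even and $B$ is odd, so every instance has an even vertex. The witnesses for the edges at an odd vertex certify that it is odd.

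Write vertices as strings of the same length as instances. Let $E$ be a polynomial-time binary code for these strings, with polynomial length $\ell$ and minimum distance at least $\ell/4$. For example, take a Reed–Solomon code concatenated with a Hadamard code. Apply Theorem 2 to a circuit that accepts $U=(U_1,U_2)$ with witness $(x,b,y)$ when $U_1=E(x)$, $U_2=E(b)$, and $y$ certifies that $b$ is odd in $x$. Let $\psi$ be the resulting formula, and let $V$ be its set of $m\ge4$ variables. Here $q=2$.

Define a distribution $\nu$ on $V$ as follows. With probability $1/2$, choose a uniform position of $U$. Otherwise choose the variable of a uniform literal in a uniform clause. Let $\gamma=\min(\gamma_0/6,1/200)$. A set $Z$ with $\nu(Z)<\gamma$ meets less than a $\gamma_0$ fraction of the clauses, and contains fewer than $\ell/50$ positions of $U$.

Let $N=mT+1$. Choose probes $P_1,\dots,P_N\subseteq V$, each of size at most $D=\lceil\gamma^{-1}\ln N\rceil$, such that
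$$\text{every $Z$ with $\nu(Z)\ge\gamma$ is disjoint from fewer than $m$ of the probes.}\tag{5}$$
Such probes exist. A set of $D$ independent samples from $\nu$ misses $Z$ with probability at most $1/N$. As in Lemma 7, random probes then violate (5) with probability at most $2^m/m!<1$.

The system $\Sigma_K$ has the state $z$ and three kinds of clusters.

- *Checkers*, on level 2, with $\delta_g=1/T$. There is a checker $(i,f)$ for each $i\le N$ and each assignment $f$ of $P_i\cap U_1$. Its states are the assignments of $P_i$ that extend $f$.
- *Hosts*, on level 1, with $\delta_g=1/(mT)$. There is one host for each vertex $b$. For each clause that can be falsified, it contains the falsifying assignment of that clause's variables. For each position of $U_2$, it contains the assignment of that single position that disagrees with $E(b)$. For each $v\in V$, it also contains a state hit by exactly the two literals on $v$.
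- One *shadow cluster*, on level 1, with $\delta_g=1/m$. It has a state $\hat g$ for each checker $g$. No literal hits these states.

Besides the tick and the literals, there is a *selector* request for each checker $g$. It costs 1 throughout $g$, costs $1/m$ at $\hat g$, and costs 0 elsewhere. Since $2^D=N^{O(1)}$, the system has size $K^{O(1)}$.

If $F$ covers a host, then every variable occurs in $F$. We may therefore fix a total assignment $\pi_F$ all of whose literals belong to $F$. Call $F$ *noisy* if its conflicted variables have $\nu$-measure at least $\gamma$.

**Lemma 12** *If $F$ covers host $b$ and is not noisy, then there is an instance $x$ in which $b$ is odd, such that $\pi_F$ differs from $E(x)$ in at most $\ell/50$ positions of $U_1$.*

Proof : A clause falsified by $\pi_F$ contains a conflicted variable, since otherwise its falsifying assignment would be an unhit state. So $\pi_F$ falsifies less than a $\gamma_0$ fraction of the clauses. By Theorem 2(b), its restriction to $U$ is within distance $\ell/50$ of some $(E(x),E(b'))$ with $b'$ odd in $x$.

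For the same reason, $\pi_F$ differs from $E(b)$ on $U_2$ only in conflicted positions. There are fewer than $\ell/50$ of these. So $E(b)$ and $E(b')$ are at distance less than $\ell/25$, and hence $b=b'$. ■

In this case we say that $F$ *spells* $x$. The distance of the code makes $x$ unique. A noisy set spells nothing.

**Lemma 13** *Suppose that $F$ and $F'$ each cover a host, and that no instance is spelled by both. Then fewer than $m$ checkers are covered by neither $F$ nor $F'$.*

Proof : Let $Z$ consist of the variables conflicted in $F$, those conflicted in $F'$, and the positions of $U_1$ where $\pi_F$ and $\pi_{F'}$ differ. If either set is noisy, then $\nu(Z)\ge\gamma$. Otherwise the two sets spell different instances. Then $Z$ contains at least $\ell/4-\ell/25>\ell/5$ positions of $U_1$, and $\nu(Z)\ge1/20\ge\gamma$.

If neither set covers $(i,f)$, then $P_i$ has no conflicted variable of either set, and $f$ agrees with both $\pi_F$ and $\pi_{F'}$. So $P_i$ is disjoint from $Z$, and $i$ determines $f$. Now apply (5). ■

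**Lemma 14** *The system $\Sigma_K$ has a $(2K+40)$-competitive strategy with additive constant $2K+40$.*

Proof : The first stage of a phase exhausts the checkers. Run $8T$ epochs in host 1. Let $x$ be an instance spelled most often by these epochs, or any instance if all of them are noisy. Move to a host whose vertex is even in $x$, and run $8T$ more epochs. By Lemma 12, none of the new epochs spells $x$. Every other instance was spelled at most $4T$ times in the first host. So no instance is spelled by more than $12T$ of the $16T$ epochs.

As long as more than $12T$ epochs remain unpaired, two of them satisfy the hypothesis of Lemma 13. We can thus form $2T$ disjoint pairs of this kind. All but at most $2m$ checkers are covered by an epoch in at least $T$ of these pairs, and are exhausted. Now go to the shadow cluster. For each remaining checker $g$ in turn, wait at $\hat g$ until the selector of $g$ is requested, which exhausts $g$. If the stage ever accumulates $K^2$ ticks, end it at once, since all checkers are then exhausted.

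The stage costs at most 3 for changes of cluster, $16T\cdot2m/(mT)=32$ for literals, and $2m\cdot2/m=4$ for moves and selectors in the shadow cluster. It is spent on level 1, so its ticks cost at most $K$.

Finally, wait at $z$ for $K$ ticks. This exhausts levels 0 and 1 and costs at most $K+1$. A phase costs at most $2K+40$, and Lemma 4(c) applies. ■

### 6.2 No efficient strategy is good

Let $x$ be an instance with exactly one even vertex. The *attack with $x$* has up to $T$ rounds. As before, each round depends on where the strategy is when the round begins.

- At $z$: request one tick.
- In a checker: request its selector.
- In the shadow cluster: request the selector that charges the strategy's current state. Do this $m$ times, stopping early if the strategy leaves the cluster.
- In host $b$, with $b$ odd: use the witnesses for the edges at $b$ to compute a satisfying assignment of $\psi$ that extends $(E(x),E(b))$. Request its list of literals $mT$ times.
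- In the host of the even vertex: the attack *halts*.

**Lemma 15** *If the attack completes $T$ rounds without halting, then the strategy pays at least $T$, and the requests can be served from any initial state at cost at most 2.*

Proof : The assignment used against host $b$ satisfies every clause, agrees with $E(b)$, and assigns every variable. So it covers the host, and the round costs at least 1 by Lemma 4(d). In the shadow cluster, each request costs at least $1/m$ and leaving costs 1. The other rounds clearly cost at least 1.

The attack uses at most $mT<N$ selectors. So some checker $(i,f)$ with $f$ agreeing with $E(x)$ is never selected. The offline schedule moves to this checker. A tick costs it $1/K^2=1/T$. In a host round it moves to the state that agrees with the requested assignment, at cost at most $1/T$. The total is at most 2. ■

**Theorem 16** *Assume $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$. There are task systems $\Sigma_K$, for $K\ge2$, of size $K^{O(1)}$ and with $\rho^*\le2K+40$, that have the following properties.*

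*(a) Every family of controllers of size $K^{O(1)}$ fails, for infinitely many $K$, to be $K^2/3$-competitive on $\Sigma_K$ with any additive constant.*

*(b) For every polynomial $\beta$, every deterministic polynomial-time online algorithm fails, for infinitely many $K$, to be $K^2/3$-competitive on $\Sigma_K$ with additive constant $\beta(K)$.*

Proof : Build $\Sigma_K$ from a language $L\in\mathrm{NP}\cap\mathrm{coNP}$ that is not in $\mathrm{P/poly}$. The bound on $\rho^*$ is Lemma 14. Suppose that a strategy as in (a) or (b) is $T/3$-competitive, with additive constant $\beta$, for all large $K$.

If $k$ consecutive attacks are completed, Lemma 15 gives $kT\le2kT/3+\beta$, and so $k\le\beta$. Hence there is a history, made of at most $\beta$ completed attacks, after which the attack with *every* instance having exactly one even vertex halts. In case (a), hard-wire the memory reached after this history. In case (b), the history has polynomial length, so hard-wire the history itself. In both cases, the strategy's responses during the next attack are computed by a circuit of size $K^{O(1)}$.

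We may assume that $L$ has both members and non-members of length $K$, since otherwise a constant circuit decides this length. Take any distributions on the two sets. For each vertex $b$, define a random instance $X_b$ as follows. Choose uniformly a set of edges in which $b$ is the only vertex of even degree. Such sets exist, for example a perfect matching of the other $4T$ vertices. Give the chosen edges independent random members, and give the other edges independent random non-members.

Say that the attack *visits* a host if one of its rounds begins there, counting the round in which it halts. For $b\ne b'$, let $Q(b,b')$ be the event that $b$ is visited with no earlier visit to $b'$. An attack visits at most $T$ hosts, and the attack with $X_b$ always visits $b$. Thus for every $b$, and for every $b'$, respectively,
$$\sum_{b'\ne b}\Pr_{X_b}[Q(b,b')]\ge3T,\qquad\sum_{b\ne b'}\Pr_{X_{b'}}[Q(b,b')]\le T.$$
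Averaging over the $4TB$ ordered pairs gives a pair with
$$\Pr_{X_b}[Q(b,b')]-\Pr_{X_{b'}}[Q(b,b')]\ge\tfrac12.\tag{6}$$

Toggling the edge $e=bb'$ is a bijection between the edge sets used for $X_b$ and those used for $X_{b'}$. So the strings on the edges other than $e$ have the same joint distribution in the two cases. Given these strings, $x_e$ is a random member in one case and a random non-member in the other. Fix the other strings so that (6) still holds, and hard-wire them together with their witnesses.

The event $Q(b,b')$ can now be decided from $x_e$ by a circuit of size $K^{O(1)}$. The circuit simulates the attack until it visits $b$ or $b'$, or ends. Every host visited earlier belongs to an odd vertex that is not an end of $e$. So the simulation never needs a witness for $x_e$, and Theorem 2(a) supplies the assignments that it requests.

By (6), this circuit or its negation distinguishes members from non-members with advantage $1/2$. The two distributions were arbitrary, and the size bound does not depend on them. Lemma 3 now gives $L\in\mathrm{P/poly}$, a contradiction. ■
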